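# Imbalance Limits KV Routing, Memory Helps in Steps: Lower Bounds for the Joint Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM service with several workers must decide where to send each query and which key-value (KV) entries to keep. Wu, Silwal and Zhang model this as online makespan minimization on $M$ workers, and give a logarithmic guarantee for eviction on one worker. Counting missed tokens as they do, we show that no router extends this guarantee to the joint objective when cache sizes may differ. Every randomized algorithm can be forced to competitive ratio $M/\mathrm{polylog}\,M$, even with one-token queries and total cache size $M^{1+\gamma}$, for any fixed $\gamma>0$. For deterministic algorithms, extra memory helps only in steps. With $\lambda$ times the memory, for fixed non-integer $\lambda>1$ and queries short relative to the smallest cache, the optimal ratio over worst-case cache sizes is $\Theta(M^{1/\lfloor\lambda\rfloor})$. For one-token queries, we also determine the deterministic ratio without extra memory up to constants, and the randomized ratio with $1+\varepsilon$ times the memory, $M^{-1/2}\le\varepsilon\le1$, up to logarithmic factors.

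## 1 Introduction

KV caching lets a worker skip the part of a query that it has already processed. With several workers, routing determines both where that state lives and who pays to rebuild it. Wu et al. (2026) formalize this coupling: worker $i$ has a cache of $B_i$ tokens, and the goal is to minimize the largest accumulated load. Their randomized eviction rule, RLT, comes with a logarithmic competitive ratio on each worker. Their learned router, LBGR, is evaluated empirically.

This leaves open whether a better router could carry the logarithmic guarantee to the whole system. For equal caches and one-token queries it can, because a random rotation of cache contents spreads the misses evenly. The model, however, allows the $B_i$ to differ. A large worker then holds much of the memory but should take only its share of the misses. The algorithm must therefore decide which tokens will be *long-lived*, as well as which to keep.

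We show that this decision has a polynomial price. Below, $K=\sum_iB_i$, and the online algorithm has $\lambda$ times the memory of the optimum.

| Algorithm | Memory factor $\lambda$ | One worker (known) | $M$ workers, worst cache sizes |
|---|---|---|---|
| randomized | $1$ | $\Theta(\log K)$ | $\widetilde\Theta(M)$ for $K\le M^{1+\gamma}$ |
| randomized | $1+\varepsilon$, $M^{-1/2}\le\varepsilon\le1$ | $O(\log(2/\varepsilon))$ | $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-1}\log^3K)$ |
| deterministic | $1$ | $K$ | $\Theta(MK)$ for $K\ge4M$ |
| deterministic | fixed non-integer $>1$ | $O(1)$ | $\Theta(M^{1/\lfloor\lambda\rfloor})$ |

All lower bounds use one-token queries, and the first three upper bounds assume them. The last upper bound holds on all prefix trees whose depth is at most a small fraction, depending on $\lambda$, of the smallest cache.

Our contributions are:

1. We show that the randomized ratio can be nearly linear in the ratio of the largest cache to the average one. The instance hides the long-lived tokens in a Reed–Muller codeword.
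2. We determine the deterministic trade-off between memory and competitiveness at every non-integer memory factor. Raising $\lambda$ from $1.01$ to $1.99$ leaves the ratio at $\Theta(M)$, while $\lambda=2.01$ gives $\Theta(\sqrt M)$.
3. For one-token queries and polynomial cache sizes, we show that randomization and constant-factor extra memory together give a polylogarithmic ratio, although neither does alone.

## 2 Background

**Paging and Prefix Caching.** The one-worker column is due to Sleator & Tarjan (1985), Fiat et al. (1991) and Young (1991). Dallot et al. (2024) obtain logarithmic ratios when cached items have dependencies, which includes prefix trees. Miao et al. (2026) optimize routing and retention jointly in a fluid framework. Min-max paging (Chiplunkar et al., 2022) takes the maximum over pages rather than workers.

**Weighted Cache Slots.** Our problem is closest to weighted $k$-server on uniform metrics (Fiat & Ricklin, 1994), since a slot of a large worker acts as an expensive slot. The exponential randomized lower bound for that problem (Ayyadevara & Chiplunkar, 2021; tight in order of the exponent by Hwang, 2026) uses widely separated weights. Our effective weights differ by at most $M\le K$, so the adversary must also keep its cheap moves few.

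For $\ell$ weight classes, Gupta et al. (2023) give a randomized $O(\ell^2\log\ell)$-competitive algorithm with $2\ell$ times the servers, and an integrality gap below factor $\ell$. We borrow their nested working sets in Theorem 4 and their equal-rate payments in Algorithm 1. Their gap compares against a fractional solution, whereas we need an integral one.

**Chasing Positive Bodies.** Bhattacharya et al. (2023) chase packing and covering constraints with $1+\varepsilon$ slack. Theorem 6 uses their algorithm. Theorem 2 is a caching analogue of their nearly $1/\varepsilon$ lower bound.

## 3 Problem Formulation and Lower Bounds

### 3.1 The Joint Online Problem

Tokens are the non-root nodes of a finite prefix tree, and a query is a path from the root. Workers have capacities $B_1\ge\dots\ge B_M$, where $M\ge2$, and every query fits on every worker. Caches are prefix-closed and initially empty. Each query is routed to one worker, which loads the missing tokens and evicts others as needed.

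The load $P_i$ is the number of tokens that worker $i$ loads, and the cost is the makespan $\max_iP_i$. This is the objective of Wu et al. under the miss-counting convention of their analysis. A workload is *flat* if all its queries have length one.

| Notation | Description |
|---|---|
| $K=\sum_iB_i$ | total capacity |
| $\kappa=MB_1/K\in[1,M]$ | imbalance |
| $\lambda\ge1$ | memory factor |
| $\mathrm{ALG}$ | online makespan with capacities $\lceil\lambda B_i\rceil$ |
| $\mathrm{OPT}$ | offline makespan with capacities $B_i$ |
| $O_*(1)$ | a quantity bounded independently of the query sequence |

An algorithm is $c$-competitive if $\mathbb E[\mathrm{ALG}]\le c\cdot\mathrm{OPT}+O_*(1)$ on every fixed sequence. It controls both routing and eviction and sees every cache.

Two lemmas let us treat a group of workers as one cache. All proofs are in Appendix A.

**Lemma 1 (Prefetching).** Suppose a schedule may load tokens at any worker at any time, keeping caches prefix-closed, and serves each query from a cache that contains it. It can be simulated online in the model above without increasing any $P_i$.

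A *pool* is a set of memory cells, each owned by a worker and able to hold one item. Placing an item costs the owner one unit.

**Lemma 2 (Spreading).** Suppose each worker owns at most $\rho n$ cells of a pool of $n$ cells. A set of at most $n$ items, initially empty, changes online with $I$ insertions.

(a) It can be stored by a randomized rule with expected makespan at most $4\rho\,\mathbb E[I]+O_*(1)$, provided the set evolves independently of the rule's coins.

(b) If it never exceeds $(1-\zeta)n$ items, it can be stored deterministically with makespan at most $\rho I/\zeta+O_*(1)$.

Using a single pool gives a baseline.

**Proposition 1 (Pooling).** On flat workloads with $\lambda=1$, there is a deterministic $MK$-competitive algorithm and a randomized $O(\kappa\log K)$-competitive algorithm.

### 3.2 Limitations of Randomized Algorithms

Pooling makes no attempt to identify long-lived tokens. It is nevertheless optimal up to logarithmic factors, at every level of imbalance.

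**Theorem 1 (Randomized, Exact Memory).** Fix $\gamma\in(0,1)$. For all large $M$ and every integer $1\le g\le M/2$, there are capacities with $K\le M^{1+\gamma}$ and $\kappa=\Theta(M/g)$ on which every randomized algorithm with $\lambda=1$ has ratio
$$\Omega\big(\kappa/(\log M)^{1+2/\gamma}\big)$$
on flat workloads.

For $g=1$ the ratio is nearly linear in both $M$ and $K$. The bound applies to RLT combined with any router, including LBGR.

The difficulty is that a good placement of $N$ tokens carries only about $N\log K$ bits, so an algorithm might hope to learn it after about that many mistakes. We make the placement a codeword and reveal one message symbol per stage. Each symbol has many disjoint decoding sets, the standard feature of locally decodable codes (Katz & Trevisan, 2000). One symbol therefore forces nearly $N$ corrections.

A little extra memory does not remove the obstacle.

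**Theorem 2 (Randomized, Extra Memory).** For every $M$ and $0<\varepsilon\le1$, there are capacities with $K=O(M^2)$ on which every randomized algorithm with $\lambda=1+\varepsilon$ has ratio $\Omega(\min\{1/\varepsilon,\sqrt M\})$ on flat workloads.

### 3.3 Limitations of Deterministic Algorithms

Without extra memory, the losses from eviction and from imbalance multiply.

**Theorem 3 (Deterministic, Exact Memory).** For $K\ge4M$ and capacities $(K-M+1,1,\dots,1)$, every deterministic algorithm with $\lambda=1$ has ratio $\Omega(MK)$ on flat workloads.

On one worker, doubling the memory makes LRU constant-competitive. In the joint problem no constant factor suffices.

**Theorem 4 (Deterministic, Extra Memory).** Let $\lambda\ge1$, and let $\ell$ be an integer with $\ell+1>\lambda$. For every $M$ there are capacities on which every deterministic algorithm with memory factor $\lambda$ has ratio at least
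$$\frac1{700}\Big(1-\frac{\lambda}{\ell+1}\Big)M^{1/\ell}$$
on flat workloads. One may take $K=O_{\lambda,\ell}(M)$, or take $B_M$ arbitrarily large.

Choosing $\ell=\lfloor\lambda\rfloor$ gives $\Omega_\lambda(M^{1/\lfloor\lambda\rfloor})$. Choosing $\ell=\lceil2\lambda\rceil$ shows that a constant deterministic ratio requires $\lambda=\Omega(\log M)$.

## 4 Matching Algorithms

Both algorithms group workers by rank. Fix breakpoints $1=m_1<\dots<m_{r+1}=M+1$ with $m_{j+1}\ge2m_j$. Class $j$ consists of the workers $m_j\le i<m_{j+1}$. Let $k_j$ be the sum of their $B_i$, and give the class weight $w_j=1/m_j$.

Let $O_j$ be the union of the optimum's caches in class $j$. Let $\mathrm{OPT}_w$ count insertions into these sets, at cost $w_j$ for $O_j$. Then
$$\mathrm{OPT}_w\le\sum_{j=1}^r\frac{m_{j+1}}{m_j}\cdot\mathrm{OPT}.\tag{1}$$
The next lemma, with Lemma 2, converts weighted cost back into makespan.

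**Lemma 3 (Layout).** Let the workers own $c_1\ge\dots\ge c_M\ge1$ cells. Suppose that integers $n_j\ge m_j$ satisfy
$$\sum_{j'\ge j}n_{j'}\le m_j-1+\sum_{i\ge m_j}c_i\qquad\text{for all }j.$$
Then there are disjoint pools of sizes $n_j$ such that each worker owns at most a $2w_j$ fraction of pool $j$.

### 4.1 Parallel Credit Routing

Algorithm 1 keeps a credit $c_j(v)\in[0,w_j]$, initially zero, for each token and class, as in Landlord (Young, 2002). A token joins the set $S_j$ when its credit reaches $w_j$ and leaves when it reaches zero.

> **Algorithm 1** (parameter $\eta>0$). On query $\Gamma$:
>
> 1. While every class $j$ has a token of $\Gamma$ with credit below $w_j$, raise the credit of the first such token, in all classes simultaneously, at unit rate.
> 2. Serve $\Gamma$ from a set $S_j$ that contains it.
> 3. For each $j$, while more than $(r+\eta)k_j$ credits $c_j(\cdot)$ are positive, lower all of them at unit rate.

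**Lemma 4 (Credits).** Let queries have length at most $u$. Each $S_j$ is prefix-closed and has at most $(r+\eta)k_j+u$ tokens. Its number $I_j$ of insertions satisfies $w_jI_j\le\frac{r+\eta}{\eta}\mathrm{OPT}_w$.

A query must lie within one worker, so we split $S_j$ into prefix-closed bins.

**Lemma 5 (Bins).** Let $h\ge2$ be an integer. In a tree of depth at most $u$, let a prefix-closed set $S$ of size at most $k$, initially empty, change one token at a time with $I$ insertions. Then $S$ can be covered online by prefix-closed bins such that:

- each bin only grows until it is discarded, and has at most $(h+2)u$ tokens;
- at most $(1+4/h)k/(hu)+2$ bins exist at once;
- at most $1+12hI/u$ bins are created.

**Theorem 5 (Deterministic).** For every non-integer $\lambda>1$ there is $\delta>0$ such that, for all capacities and all prefix trees of depth at most $\delta B_M$, some deterministic algorithm with memory factor $\lambda$ is $O_\lambda(M^{1/\lfloor\lambda\rfloor})$-competitive.

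### 4.2 Randomized Pool Assignment

Algorithm 1 needs $r$ times the memory to handle $r$ classes. A randomized algorithm can instead split each token fractionally among the classes and sample its location. It can then afford logarithmically many classes.

**Theorem 6 (Randomized).** For all capacities and $0<\varepsilon\le1$, some randomized algorithm with $\lambda=1+\varepsilon$ is $O(\varepsilon^{-1}\log^3K)$-competitive on flat workloads.

## 5 Limitations and Conclusion

The logarithmic guarantee for one KV cache does not extend to the joint model with arbitrary cache sizes. On flat workloads, randomization together with extra memory restores a polylogarithmic one.

These are worst-case statements in which hits are free and decoding has no separate cost. The polynomial bounds need very unequal caches. They do not conflict with the single-worker theorems of Wu et al., or with their experiments, which use equal caches.

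We leave three cases open: the deterministic ratio at integer $\lambda\ge2$, the randomized ratio for $0<\varepsilon<M^{-1/2}$, and the extension of Theorem 6 to prefix trees.

## A Theoretical Proofs

### A.1 Basic Reductions

**Proof of Lemma 1.** Route each query to a worker whose simulated cache contains it. Evict from that worker's real cache everything outside its simulated cache, then load the missing part of the query. The result is prefix-closed and fits.

The first real load of a token at a worker follows a simulated load. Between two real loads, the token was at some time absent from the simulated cache. So real loads are charged to distinct simulated loads. ∎

**Proof of Lemma 2.** (a) Keep the items in $n$ virtual positions, and condition on their history. Split the insertions into blocks of $n$. At the start of each block, map positions to cells by a fresh uniform cyclic shift and place all current items again.

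A worker's costs in different blocks are independent, lie in $[0,2n]$, and have mean at most $2\rho n$. Its total $X_i$ therefore satisfies $\mathbb EX_i\le2\rho(I+n)$ and $\mathbb Ee^{X_i/2n}\le\exp((e-1)\mathbb EX_i/2n)$. Summing over workers and applying Jensen's inequality gives
$$\mathbb E\max_iX_i\le2(e-1)\rho(I+n)+2n\ln M.$$

(b) Move a pointer cyclically through the cells, placing each new item in the next free cell. At least $\zeta n$ cells are free when a revolution starts, and each is filled when the pointer reaches it. So there are at most $I/(\zeta n)+1$ revolutions. Each costs a worker at most $\rho n$. ∎

**Proof of Proposition 1.** The union of the optimum's caches is a paging solution with $K$ slots and at most $M\cdot\mathrm{OPT}$ misses. LRU on the pooled slots is $K$-competitive, which gives the first claim. For the second, combine the $O(\log K)$-competitive marking algorithm with Lemma 2(a), taking $\rho=\kappa/M$. ∎

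We use Lemma 1 without further mention. Offline, we use Lemma 2(a) by fixing, for each pool, an outcome no worse than the expectation. Uniformly random queries from a large set show that every ratio is at least $1/2$. This covers the degenerate cases below.

### A.2 Randomized Lower Bounds

In both proofs the input consists of $T$ independent phases. We compare expected costs as $T\to\infty$.

**Proof of Theorem 1.** Put $b=\lceil(\log_2M)^{2/\gamma}\rceil$ and $d=\lceil\log_bM\rceil$, and choose a prime $db<p\le2db$. Let $N=p^d>M$ and $n=pN$. Then $p=O((\log M)^{1+2/\gamma})$. Since $b^d\le bM$ and $(2d)^d\le M^{\gamma/2+o(1)}$, we have $n\le M^{1+\gamma}$ for large $M$.

The tokens are the $n$ pairs in $\mathbb F_p^d\times\mathbb F_p$. There are $g$ *large* workers of total capacity $n-N$, and $M-g$ *small* workers of total capacity $N-1$. Split each total as evenly as possible. Then $K=n-1$ and $\kappa=\Theta(M/g)$. The two pools satisfy Lemma 2 with $\rho=2/g$ and $\rho=4/M$ respectively.

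**The input.** Fix $t=\lceil M/g\rceil$ distinct points $a_1,\dots,a_t$ of $\{0,\dots,b-1\}^d$. Each phase draws a uniformly random polynomial $f$ over $\mathbb F_p$ of degree less than $b$ in each variable. By interpolation, the values $f(a_s)$ are independent and uniform.

The total degree of $f$ is at most $p-2$, and $\sum_{z\in\mathbb F_p}z^i=0$ for $0\le i\le p-2$. Hence $f$ sums to zero on every line. Removing $a_s$ from the lines through it leaves $\nu=(N-1)/(p-1)\ge N/p$ disjoint *punctured lines* $\Lambda$, each satisfying
$$\sum_{x\in\Lambda}f(x)=-f(a_s).\tag{2}$$

To *test* a set $X$ means to make $M$ passes of queries over all tokens outside $X$. A phase has $t$ stages, and stage $s$ does the following.

1. For every point $x$, it tests $\{x\}\times\mathbb F_p$.
2. For every punctured line $\Lambda$ at $a_s$, it runs in lexicographic order through all $\phi:\Lambda\to\mathbb F_p$ with $\sum_x\phi(x)\ne-f(a_s)$, and tests
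$$X_\phi=\{(x,z):x\in\Lambda,\ z\ne\phi(x)\}.$$

Stage $s$ depends on $f$ only through $f(a_s)$.

**Offline cost.** Let $G$ be the graph of $f$, a set of $N$ tokens. The large workers hold its complement. The small workers hold all of $G$ except one token, the *hole*. A test of $X$ is free if the hole lies in $X$, and moving the hole costs one insertion in the small pool.

For the test at point $x$, use the hole $(x,f(x))$. For $X_\phi$, equation (2) gives $\phi\ne f|_\Lambda$, and we use $(x,f(x))$ at the first point $x$ where they differ. In lexicographic order, this position is nondecreasing while $\phi$ precedes $f|_\Lambda$ and nonincreasing afterwards. So a line needs at most $2(p-1)$ moves, and a stage at most $3N$.

Changing $f$ costs at most $N$ insertions per pool. Since $t\le2M/g$, Lemma 2 gives
$$\mathrm{OPT}\le T\Big(\frac{8N}g+\frac{16}M\cdot4tN\Big)+O_*(1)\le\frac{136\,TN}g+O_*(1).$$

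**Online cost.** Maintain a set $C$ of exactly $N$ tokens, none held by a large worker. When a large worker loads a token of $C$, *swap* it for a token outside $C$ that no large worker holds. One exists by the capacity bound. Define
$$\Phi=\#\text{swaps}+\frac1M\sum_iP_i\le2g\cdot\mathrm{ALG}.$$

If a pass in the test of $X$ has no miss, then $C\setminus X$ lies in the small workers. They hold at most $N-1$ tokens, so $C$ meets $X$. If no pass is free of misses, the test causes at least $M$ misses.

Let $C_0$ be the value of $C$ at the start of stage $s$. It follows that if the stage tests $q$ pairwise disjoint sets that all avoid $C_0$, then $\Phi$ grows by at least $q$.

Let $e$ be the number of points over which $C_0$ has no token. The point tests give growth at least $e$. Since $|C_0|=N$, at most $e$ points carry two or more tokens of $C_0$, so at least $\nu-e$ punctured lines contain no such point.

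On each of these lines choose $\phi$, as a function of $C_0$, whose graph contains all tokens of $C_0$ over the line. The sets $X_\phi$ are pairwise disjoint and avoid $C_0$. Because $f(a_s)$ is uniform and independent of $C_0$, each is tested with probability $1-1/p\ge1/2$.

The expected growth per stage is thus at least $\max\{e,(\nu-e)/2\}\ge\nu/3$. Hence $\mathbb E[\mathrm{ALG}]\ge TtN/(6pg)$, and the ratio is at least $t/(816p)$. ∎

**Proof of Theorem 2.** We may assume $\varepsilon\le1/128$. Let $t$ be the largest odd integer at most $\min\{M,(128\varepsilon)^{-2}\}$, and put $\delta=1/(8\sqrt t)\ge16\varepsilon$. Use $n=CM^2$ tokens, for a large absolute constant $C$.

Give worker 1 capacity $(1/2+\delta/4)n$, and divide $(1/4-3\delta/4)n$ equally among the others, rounding each capacity up. Together, the online capacities exceed these nominal values by at most $\varepsilon n+3M\le\delta n/8$.

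A phase draws independent uniformly random sets of tokens $Y_1,\dots,Y_t$. Stage $s$ makes $Mn$ passes over $Y_s$.

**Offline cost.** Let $A^*$ consist of the tokens that lie in a majority of the $Y_s$. A token is in $A^*$ with probability $1/2$. It is in $Y_s\setminus A^*$ with probability
$$\frac14-\frac14\binom{t-1}{(t-1)/2}2^{-(t-1)}\le\frac14-\delta.$$
By Hoeffding's inequality, except with probability $(t+1)e^{-\delta^2n/8}$, the set $A^*$ fits on worker 1 and each $Y_s\setminus A^*$ fits on the others. Store them in this way.

In an exceptional phase, worker 1 serves all queries, of which there are at most $tMn^2$. For large $C$ this adds at most $n$ per phase in expectation. Lemma 2 gives
$$\mathbb E[\mathrm{OPT}]\le T\Big(2n+\frac{4tn}{M-1}\Big)+O_*(1)\le10Tn+O_*(1).$$

**Online cost.** Let $A$ be the cache of worker 1 before stage $s$, and let $H$ be the total online capacity of the others. Put $Z=|Y_s\setminus A|-H\le n$.

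If some pass has no miss, worker 1 has loaded at least $Z$ tokens in this stage. Otherwise there are at least $Mn$ misses. In both cases $P_1+\frac1M\sum_iP_i$, which is at most $2\,\mathrm{ALG}$, grows by at least $Z$. As $Y_s$ is independent of $A$,
$$\mathbb EZ\ge\Big(\frac14-\frac\delta8\Big)n-\Big(\frac14-\frac{3\delta}4\Big)n-\frac{\delta n}8=\frac{\delta n}2.$$
So $\mathbb E[\mathrm{ALG}]\ge Tn\sqrt t/32$, and the ratio is at least $\sqrt t/320$. ∎

### A.3 Deterministic Lower Bounds

In both proofs every query misses, so $\mathrm{ALG}\to\infty$.

**Proof of Theorem 3.** Use $K+1$ tokens. Maintain a set $Y$ of $M$ tokens absent from worker 1. The other workers hold at most $M-1$ tokens, so we can always query an uncached token of $Y$. If worker 1 loads it, replace it in $Y$ by another token absent from worker 1.

End a phase after $\lfloor K/4\rfloor$ replacements. The number of phases is $T\le\mathrm{ALG}/\lfloor K/4\rfloor+1$. The set $Z$ queried in a phase has at most $M+K/4\le K/2$ tokens.

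Offline, draw one uniformly random set $G$ of $M$ tokens. Worker 1 holds its complement, and the others hold $G$ minus a hole. In a phase with $G\not\subseteq Z$, move the hole into $G\setminus Z$, using at most one insertion.

The event $G\subseteq Z$ has probability at most $2^{-M}$. In that case worker 1 loads the hole in place of a token outside $Z$, and undoes this after the phase. Therefore
$$\mathrm{OPT}\le T\Big(\frac4{M-1}+2^{1-M}\Big)+O_*(1)\le\frac{10T}M+O_*(1).$$
The ratio is at least $M\lfloor K/4\rfloor/10$. ∎

**Proof of Theorem 4.** Put
$$\Delta=1-\frac\lambda{\ell+1},\qquad\theta=\frac{1-\Delta/2}\lambda,\qquad\eta=\frac1{\lceil6/\Delta\rceil},\qquad W=\lfloor(M/2)^{1/\ell}\rfloor.$$
Then $\theta>1/(\ell+1)$, $\lambda\theta\le1-3\eta$ and $\eta\ge\Delta/7$. If $W=1$, the claimed bound is below $1/2$. So assume $W\ge2$, which gives $W\ge M^{1/\ell}/3$.

Form groups $0,\dots,\ell$. Group $j<\ell$ has $W^j$ workers, and group $\ell$ has the rest, at least $W^\ell$. Choose $n_\ell$ large and set $n_j=n_{j+1}/\eta$. Divide capacity $\theta n_j$ equally within group $j$, rounding up. The online capacity of that group is at most
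$$\lambda\theta n_j+(\lambda+1)M\le(1-2\eta)n_j.\tag{3}$$

**The input.** Maintain a chain $Y_0\supseteq\dots\supseteq Y_\ell$ with $|Y_j|=n_j$ and $Y_0$ fixed. Call $Y_j$ *stale* if more than $\eta n_j$ of its tokens are cached in groups below $j$. Thus $Y_0$ is never stale. By (3), a set $Y_j$ that is not stale has at least $\eta n_j$ tokens cached in none of the groups $0,\dots,j$.

Before each query, if some set is stale, take the least such $j$ and perform a *$j$-reset*: for $i=j,\dots,\ell$ in turn, choose $Y_i$ among the tokens of $Y_{i-1}$ cached in no group below $i$. Then query an uncached token of $Y_\ell$.

Let $R_j$ count the $j$-resets. Each follows at least $\eta n_j$ loads in groups below $j$ since $Y_j$ was last chosen. Those groups contain at most $2W^{j-1}$ workers, so
$$n_jR_j\le2W^{j-1}\mathrm{ALG}/\eta.\tag{4}$$

**Offline cost.** Color $Y_0$ with colors $0,\dots,\ell$, and let group $j$ hold the tokens of color $j$ in $Y_j$. This covers $Y_\ell$. By Hoeffding's inequality, a uniformly random coloring exceeds some capacity on a given chain with probability at most
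$$(\ell+1)\exp\big(-2(\theta-\tfrac1{\ell+1})^2n_\ell\big).$$

Divide the sequence of chains into blocks of $Q=M\eta^{-\ell}=Mn_0/n_\ell$. For $n_\ell\ge C_{\lambda,\ell}M$, inequality (3) holds, and a union bound gives each block a coloring that works for all its chains.

Group $j$ changes only at $i$-resets with $i\le j$ and at block boundaries. By (4) and $M\ge W^\ell$, its number of insertions satisfies
$$I_j\le\sum_{i=1}^jn_iR_i+\frac{n_0}Q\sum_{i=1}^\ell R_i+n_0\le\Big(4W^{j-1}+\frac{4W^{\ell-1}}M\Big)\frac{\mathrm{ALG}}\eta+n_0\le\frac{8W^{j-1}}\eta\mathrm{ALG}+n_0.$$
The groups are disjoint, so Lemma 2 with $\rho=W^{-j}$ gives $\mathrm{OPT}\le32\,\mathrm{ALG}/(\eta W)+O_*(1)$. The ratio is at least $\eta W/32\ge\Delta M^{1/\ell}/700$. ∎

### A.4 Competitive Ratio of Parallel Credit Routing

**Proof of Lemma 3.** Let row $y$ contain the $y$-th cell of every worker that has one. List the cells row by row, in worker order. Allocate consecutive segments to pools $r,r-1,\dots,1$.

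The rows of length at least $m_j$ come first. They contain every cell of the workers $i\ge m_j$ and at least one cell of each other worker. So pool $j$ lies within these rows, where two cells of one worker are at least $m_j$ positions apart. A worker thus owns at most $\lceil n_j/m_j\rceil\le2w_jn_j$ cells of the pool. ∎

**Proof of Lemma 4.** Steps 1 and 3 keep credits nonincreasing along every path from the root. So a parent is full whenever its child is full, and a child has credit zero whenever its parent does. Hence $S_j$ is prefix-closed. The size bound follows from step 3.

Put $b=r-1+\eta$ and
$$\Phi=\sum_j\Big(\sum_{v\notin O_j}c_j(v)+b\sum_{v\in O_j}\big(w_j-c_j(v)\big)\Big).$$
This potential is nonnegative and initially zero. On each query, let the optimum move first.

- An insertion into $O_j$ raises $\Phi$ by at most $bw_j$, and a deletion by at most $w_j$. The total is at most $(r+\eta)\mathrm{OPT}_w$.
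- During step 1, some $O_j$ contains $\Gamma$. So $\Phi$ changes at rate at most $(r-1)-b=-\eta$.
- During step 3, some number $q>(b+1)k_j$ of credits fall, at most $k_j$ of them in $O_j$. The rate is at most $-(q-k_j)+bk_j<0$.

The total duration of step 1 is therefore at most $(r+\eta)\mathrm{OPT}_w/\eta$. Each insertion into $S_j$ needs $w_j$ units of that time. ∎

**Proof of Lemma 5.** Order all tokens in preorder, and put $F=h^2u$. We partition this order into intervals called *zones*, starting with a single zone.

To *build* a zone containing $s$ tokens of $S$, cut it into at most $s/(hu)+1$ intervals, each containing at most $hu$ tokens of $S$. The bin of an interval $J$ receives $S\cap J$, the ancestors of the first token of $J$, and all later insertions in $J$. An ancestor of a token of $J$ either lies in $J$ or is an ancestor of its first token. So the bin is prefix-closed.

After $u$ updates in a zone, rebuild it as follows. If it has fewer than $F$ tokens of $S$ and has a neighbor, merge the two. Discard the bins involved. Cut the result into zones with between $F$ and $2F$ tokens of $S$, leaving it whole if it has fewer than $F$, and build these zones.

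By induction, whenever there are several zones, each has between $F-u$ and $2F+u$ tokens of $S$. A merged zone therefore has between $F$ and $4F$. We now check the three claims.

- A bin starts with at most $hu+u$ tokens and gains at most $u$.
- A zone that now has $s$ tokens has at most $s/(hu)+2$ bins, and there are at most $2k/F+1$ zones. Summing gives the bound on existing bins.
- There are at most $2I/u$ rebuilds, each creating at most $4h+4\le6h$ bins. ∎

**Proof of Theorem 5.** Let $r=\lfloor\lambda\rfloor$ and $\eta=(\lambda-r)/2$. If $M\ge2^r$, take $m_j=\lfloor M^{1/r}\rfloor^{j-1}$ for $j\le r$. Otherwise use a single class and replace $r$ by $1$. In both cases (1) gives $\mathrm{OPT}_w=O_\lambda(M^{1/\lfloor\lambda\rfloor})\cdot\mathrm{OPT}$.

Run Algorithm 1, and cover each $S_j$ by Lemma 5 with $u=\lfloor\delta B_M\rfloor$, ordering simultaneous deletions from the leaves upward. Divide worker $i$ into $\lfloor\lambda B_i/D\rfloor$ cells of $D=(h+2)u$ tokens. Let $n_j$ be the number of cells of the workers in class $j$. Then
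$$n_j\ge\big(\lambda-(h+2)\delta\big)\frac{k_j}D,$$
while the number of bins of $S_j$ is at most
$$\Big[\big(1+\tfrac4h\big)\big(1+\tfrac2h\big)(r+\eta+\delta)+2(h+2)\delta\Big]\frac{k_j}D.$$

Choose $h$ large and then $\delta$ small, depending only on $\lambda$. Since $r+\eta<\lambda$, there are then at most $(1-\zeta)n_j$ bins for some $\zeta=\zeta(\lambda)>0$. Every worker also has a cell, so $n_j\ge m_j$.

Form pools by Lemma 3 and place the bins by Lemma 2(b). A query in $S_j$ lies in a bin containing its last token, and hence on one worker. A bin costs its host at most $D$ loads over its lifetime. So
$$\mathrm{ALG}\le\sum_jD\cdot\frac{2w_j}\zeta\cdot\frac{12hI_j}u+O_*(1).$$
By Lemma 4, this is $O_\lambda(\mathrm{OPT}_w)+O_*(1)$. ∎

### A.5 Competitive Ratio of Randomized Pool Assignment

We use Theorem 1.1 of Bhattacharya et al. (2023). Bodies $\{x\ge0:C^tx\ge1,\ P^tx\le1\}$ arrive online, with nonnegative matrices and at most $d$ nonzero entries per row of $C^t$. For $\eta\in(0,1]$, a deterministic algorithm starting at $0$ maintains $x\ge0$ with $C^tx\ge1$ and $P^tx\le1+\eta$. Its weighted $\ell_1$ movement is $O(\eta^{-1}\log(2d/\eta))$ times that of any trajectory from $0$ through the exact bodies.

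**Proof of Theorem 6.** Let $C$ be a large constant. If $\varepsilon M\le C\log^2K$, Proposition 1 suffices, so assume otherwise. Take $r=\lfloor\log_2(M+1)\rfloor$ and $m_j=2^{j-1}$ for $j\le r$. By (1), $\mathrm{OPT}_w\le4r\cdot\mathrm{OPT}$.

Since $\lceil(1+\varepsilon)B_i\rceil\ge(1+\varepsilon/2)B_i+1/2$, Lemma 3 provides pools of
$$n_j=\lfloor(1+\varepsilon/2)k_j+M/(2r)\rfloor$$
one-token cells. Their total size is at most $2K$.

**Fractional solution.** On query $v$, require $\sum_jx_{v,j}\ge1$ and $\sum_{v'}x_{v',j}\le k_j$ for all $j$. Coordinate $(v,j)$ has weight $w_j$. The indicators of the sets $O_j$ are feasible and move at most $2\,\mathrm{OPT}_w$. Apply the cited theorem with $\eta=\varepsilon/4$. As $1/\varepsilon\le K$, the resulting movement is $F=O(\varepsilon^{-1}\log^2K)\cdot\mathrm{OPT}$.

**Rounding.** A *sample* assigns each token an independent uniform $U_v\in(0,1]$. It puts $v$ in pool $j$ when
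$$\sum_{i<j}x_{v,i}<U_v\le\sum_{i\le j}x_{v,i}.$$
The queried token is always in some pool. In one step, $v$ enters pool $j$ with probability at most $2\sum_{i\le j}|\Delta x_{v,i}|$. The weights halve from class to class, so the expected weighted number of insertions is at most four times the weighted movement.

**Overflow.** Cut time greedily into epochs with weighted movement at most $K$ inside each. There are at most $F/K+1$ epochs. Since $w_j\ge1/M$, each epoch splits into at most $KM+1$ runs with unweighted movement at most one inside each. These divisions do not depend on the sample.

The number of tokens ever assigned to pool $j$ during a run is a sum of independent indicators. Its mean is at most $\mu=(1+\varepsilon/4)k_j+2\le4k_j$. The slack satisfies
$$\sigma:=n_j-\mu\ge\frac{\varepsilon k_j}4+\frac M{4r},\qquad\text{so}\qquad\sigma^2\ge\frac{\varepsilon k_jM}{4r}.$$
By the Chernoff bound, the pool overflows during the run with probability at most
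$$e^{-\sigma^2/(2\mu+\sigma)}\le e^{-\varepsilon M/(64r)}\le K^{-10}.$$
A union bound over runs and pools shows that a sample overflows somewhere in an epoch with probability at most $1/2$.

**Cost.** Draw a fresh sample at the start of each epoch and whenever the current one would overflow. The $i$-th sample of an epoch is needed with probability at most $2^{1-i}$, and this event is independent of that sample. Installing it costs at most $2K$. Following it through the entire epoch costs at most $4K$ in expectation.

So an epoch has expected weighted cost at most $12K$, and the numbers $I_j$ of insertions satisfy $\sum_jw_j\mathbb E[I_j]\le12F+12K$. Applying Lemma 2(a) to each pool with $\rho=2w_j$ gives $\mathbb E[\mathrm{ALG}]\le96F+O_*(1)$. ∎
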